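\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\La}{\mathscr{L}}
\newcommand{\Ru}{\mathscr{R}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\Di}{\mathscr{D}}
\newcommand{\Q}{\widehat{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}

\title{Recombination estimators: how fast a language is learnt by cutting and pasting sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni and Mainguy proposed to estimate the distribution of a random sentence by exchanging phrases between the sentences of a sample and averaging the resulting texts. They left the statistical properties of this estimator open. We determine them for the reversible form of their process and for an arbitrary finite set of substitution rules. Our main theorem gives the Hellinger risk after $T$ steps on $n$ sentences, up to constant factors, in terms of the capacities of an electrical network. The same quantity yields a necessary and sufficient condition for asymptotic efficiency. When the rules come from a Context Free Grammar, $T$ steps are worth $T$ new sentences, up to a logarithmic factor, until the accuracy of maximum likelihood is reached, which takes polynomial time. For other rules the parametric rate needs quasi-polynomial time, or is never reached. The upper bound can also be attained when the rules are unknown.
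\end{abstract}

\section{Introduction to the risk of a communication model}

Let $P$ be a probability distribution on an infinite set of sentences, and let $\Pb$ be the empirical measure of $n$ independent draws from $P$. For the squared Hellinger distance $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, the risk of $\Pb$ is of order
\begin{equation}\label{eq:R}
R(n)=\sum_x\min\{P(x),1/n\}.
\end{equation}
This is much larger than $1/n$, because most sentences are never observed.

Catoni and Mainguy \cite{CM13} proposed to improve on $\Pb$ without fitting any weights. The sample, called a text, is the initial state of a Markov chain, the communication model, that moves phrases from one sentence to another. If $\Pb_s$ is the empirical measure of the text at time $s$, the estimators are
\[
\Q_T=\frac1T\sum_{s=0}^{T-1}\Pb_s,\qquad \Q_\infty=\lim_{T\to\infty}\Q_T.
\]
They proved that every text is recurrent, and postponed the statistical analysis. Later they showed that the distributions compatible with finitely many substitutions form an exponential family \cite{CM16}. Its sufficient statistic is not explicit, and they pointed to a Monte Carlo method of \cite{Mainguy} as a replacement for maximum likelihood.

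We want to know how much this procedure learns from $n$ sentences in $T$ steps. We study the reversible form of the chain, the crossing-over process, in which two sentences exchange one phrase at a time. Our main result is
\begin{equation}\label{eq:intro}
\E H^2(\Q_T,P)\asymp\sum_x\frac{P(x)}{1+\capa(x)},\qquad
\capa(x)=\inf_{f(x)=1}\bigl\{n\,P(f^2)+T\,\En(f)\bigr\},
\end{equation}
with constants independent of $n$ and $T$, in the range $T\le\exp(n^{1/4})$. Here $\En$ is the Dirichlet form of the graph that joins two sentences when they differ by one substitution. Thus $\capa(x)$ is an effective conductance. The data connect each sentence $y$ to the ground with conductance $nP(y)$, and the conductances between sentences are proportional to the computing time.

The left side of \eqref{eq:intro} concerns $n$ interacting sentences, while the right side concerns a single one. We use it to decide when recombination matches maximum likelihood, to compute its learning curve on context free languages, and to find rules for which it fails. We also treat $T=\infty$ and the case of unknown rules.

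\section{Substitution languages}

Learning by substitution has been studied from several sides. Clark and Eyraud \cite{CE} identify substitutable languages in the limit, as sets of strings. Recombination of sentences is also used for data augmentation \cite{JL,Andreas}. A statistical theory exists for augmentations given by a group acting on each observation \cite{CDL}, but an exchange of phrases only preserves the joint law of two observations. Such exchanges are moves in the sense of Diaconis and Sturmfels \cite{DS}. If they connected all the texts sharing a value of the sufficient statistic, $\Q_\infty$ would be a Rao--Blackwell estimator, to which classical asymptotics apply \cite{Portnoy,DF}. In general they do not. It is even undecidable whether two strings are connected by substitutions \cite{Post}. We know of no earlier risk bound in this generality.

The pair (\emph{friend}, \emph{old friend}) is an example of a rule. It is valid if inserting \emph{old} multiplies the probability of a sentence by the same factor wherever this is done. Let us make this formal. Let $D$ be a finite dictionary and $P$ a probability measure on the set $D^+$ of nonempty strings.

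\begin{dfn}
A \emph{rule} is a pair $(v,v')$ of distinct nonempty strings. It is \emph{valid} if there is $\beta\in\mathbb R$ such that $P(av'b)=\exp(\beta)P(avb)$ for all $a,b\in D^*$, and these numbers do not all vanish.

Let $\Ru=\{(v_j,v_j'),\,1\le j\le J\}$ be a set of valid rules. The \emph{rewriting graph} has vertex set $\La=\operatorname{supp}P$. It has an edge $e=(x,j,p)$ from $x$ to $x'$ whenever $x'$ is obtained from $x$ by replacing an occurrence of $v_j$ starting at position $p$ with $v_j'$. Paths may use edges in both directions. We call $(\Ru,P)$ a \emph{substitution language} if this graph is infinite and connected.
\end{dfn}

These are the Markov substitute processes of \cite{CM16} supported by one component. Finitely many components can be joined by adding end markers and rules between whole sentences. We fix a substitution language and a sentence $o\in\La$, and write
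\[
I(x)=-\log P(x),\qquad \nabla f(e)=f(x')-f(x).
\]
A function $f$ on $\La$ is \emph{additive} if $\nabla f(e)$ depends only on the rule of $e$. The function $I$ and the length $|x|$ are additive. The next lemma is essentially in \cite{CM16}.

\begin{lemma}\label{lm:energy}
There is a map $U:\La\to\Z^d$, with $d\le J$, such that $1,U_1,\dots,U_d$ is a basis of the space of additive functions.
\end{lemma}

\begin{proof}
Associate with a path the vector of $\Z^J$ that counts, with signs, the uses of each rule. Closed paths at $o$ give a subgroup $\Lambda$. All paths from $o$ to $x$ give the same element of $\Z^J/\Lambda$, a group that is the product of some $\Z^d$ and a finite group. Let $U(x)$ be the component of this element in $\Z^d$. The increments of an additive function define a homomorphism from $\Z^J/\Lambda$ to $\mathbb R$, which factors through $\Z^d$. The increments of $U$ generate $\Z^d$, which gives linear independence.
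\end{proof}

The distributions with support $\La$ for which $\Ru$ is valid therefore form the exponential family $P_\theta\propto P\exp(\theta\cdot U)$.

\begin{dfn}
The language is \emph{regular} if $P$ is an interior point of this family, that is, if $\sum_xP(x)\exp(\eta\|U(x)\|)<\infty$ for some $\eta>0$.
\end{dfn}

The word has its statistical meaning here and does not refer to finite automata. We assume regularity everywhere except in Theorem \ref{th:linear}. The letters $c$ and $C$ denote positive constants that depend only on $(\Ru,P)$ and may change from line to line, and $n$ is always larger than such a constant. Regularity gives
\begin{equation}\label{eq:reg}
\|U(x)\|+|x|\le C\bigl(1+I(x)\bigr),\qquad P(I>t)\le C\exp(-ct).
\end{equation}

\section{The crossing-over process}

\begin{dfn}
The process starts from a text $X=(X_1,\dots,X_n)$ of law $P^{\otimes n}$. At each step it does nothing with probability $1/2$. Otherwise it draws two distinct indices $i,i'$ and a rule $j$ uniformly, and two independent positions $p,p'\ge1$ with law $1/(p(p+1))$. If $v_j$ occurs at position $p$ in $X_i$ and $v_j'$ occurs at position $p'$ in $X_{i'}$, these two phrases are exchanged. Such an exchange is a \emph{crossing-over}.
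\end{dfn}

Crossing-over dynamics were introduced in \cite{Mainguy}. Our kernel is symmetric, since the draw $(i',i,j,p',p)$ undoes the draw $(i,i',j,p,p')$. It conserves $\sum_if(X_i)$ for every additive $f$. Taking $f=I$ shows that $P^{\otimes n}$ is reversible, although the kernel does not use $P$. In particular $\E\,\Q_T=P$ for all $n$ and $T$. Taking for $f$ the length shows that the communicating classes are finite, so that $\Q_\infty$ is the conditional expectation of $\Pb$ given the class of $X$.

For a function $A$ of the text, we write $\overline A$ for its average over the first $T$ states. We let $\Di(G)=\frac12\E\bigl(G(X')-G(X)\bigr)^2$, where $X'$ is the text after one step. We need a standard bound for stationary reversible chains, of the kind used by Kipnis and Varadhan \cite{KV}.

\begin{lemma}\label{lm:KV}
If $(\E AG)^2\le b\,\Di(G)$ for all square integrable $G$, then $\E\overline A^2\le2b/T$. When $A$ does not depend on the order of the sentences, it is enough to consider functions $G$ with the same property.
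\end{lemma}

\begin{proof}
Let $q$ be the kernel and $\mu$ the spectral measure of $A$. Taking $G=(1+\eta-q)^{-1}A$ and letting $\eta\downarrow0$ gives $\int(1-\lambda)^{-1}d\mu\le b$. Moreover $\sum_{s,s'<T}\lambda^{|s-s'|}\le2T/(1-\lambda)$ for $-1\le\lambda<1$.
\end{proof}

This already settles the estimation of a single expectation. Let $\Pi$ be the orthogonal projection of $L^2(P)$ on its additive elements.

\begin{thm}\label{th:linear}
Let $T/n\to\infty$, the value $T=\infty$ being allowed. For every substitution language and every $f\in L^2(P)$,
\[
n\,\E\bigl(\Q_Tf-\Pb\,\Pi f\bigr)^2\longrightarrow0.
\]
\end{thm}

In the regular case, $\operatorname{Var}_P(\Pi f)$ is the Cram\'er--Rao bound for estimating $P_\theta f$ at $\theta=0$. So $\Q_Tf$ is unbiased and asymptotically efficient as soon as the number of steps per sentence tends to infinity.

\begin{proof}
Consider a crossing-over that turns the pair $(x,y)$ into $(x',y')$, and put
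\[
g=\frac{\one_x}{P(x)}+\frac{\one_y}{P(y)}-\frac{\one_{x'}}{P(x')}-\frac{\one_{y'}}{P(y')}.
\]
An element of $L^2(P)$ is additive if and only if it is orthogonal to all these functions. Their span is therefore dense in $\ker\Pi$. Let
\[
A=\frac1{n(n-1)P(x)P(y)}\sum_{i\ne i'}\bigl[\one(X_i=x,X_{i'}=y)-\one(X_i=x',X_{i'}=y')\bigr].
\]
Since $P(x)P(y)=P(x')P(y')$, the Hoeffding decomposition gives $\E(A-\Pb g)^2=O(n^{-2})$. For the same reason, $P(x)P(y)\,\E AG$ is the average over $i\ne i'$ of
\[
\E\,\one(X_i=x,X_{i'}=y)\bigl(G(X)-G(X^{i,i'})\bigr),
\]
where $X^{i,i'}$ is the text after the exchange. For each pair $(i,i')$, this exchange has probability at least a constant times $n^{-2}$. Hence $(\E AG)^2=O(\Di(G))$, and Lemma \ref{lm:KV} gives $n\E(\Q_Tg)^2=O(n/T+1/n)\to0$.

By stationarity and Jensen's inequality, $n\E(\Q_Th)^2\le P(h^2)$ for every centred $h$. The convergence thus extends to the whole of $\ker\Pi$. Finally, $\Q_T\Pi f=\Pb\,\Pi f$ by conservation.
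\end{proof}

\section{A roadmap towards the learning curve}

Theorem \ref{th:linear} says nothing about generalization, since a fixed $f$ eventually depends only on sentences that have been observed many times. The Hellinger risk takes all sentences into account at once.

\begin{dfn}
The \emph{conductance} of the edge $e=(x,j,p)$ is $\kappa(e)=P(x)/(p(p+1))$. We put $\En(f)=\sum_e\kappa(e)\nabla f(e)^2$, define $\capa(x)$ by \eqref{eq:intro}, and let
\[
\Phi(n,T)=\sum_{x\in\La}\frac{P(x)}{1+\capa(x)}.
\]
\end{dfn}

The edges incident to $x$ have total conductance at most $CP(x)$. The choices $f=1$ and $f=\one_x$ therefore give
\begin{equation}\label{eq:capup}
\capa(x)\le\min\{n,\ (n+CT)P(x)\}.
\end{equation}

\begin{thm}[Learning curve]\label{th:main}
For every regular substitution language and every integer $T$ with $1\le T\le\exp(n^{1/4})$,
\[
c\,\Phi(n,T)\le\E H^2(\Q_T,P)\le C\,\Phi(n,T).
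\]
\end{thm}

The proof has two steps. A sentence can be rewritten only if another one is rewritten in the opposite direction. For the upper bound, we show that a fixed finite set of frequent sentences can supply all these partners, and that its counts are hardly disturbed. Every flow in the rewriting graph can then be lifted to texts at a bounded cost. This is a comparison of Dirichlet forms, as in \cite{DSC}, between chains that live on different spaces.

For the lower bound, we use the electrical potential of $x$ to build another process in which $x$ is slightly less likely. The upper bound, applied to that process, shows that it underestimates $P(x)$. An entropy bound then shows that the original process does so too, with probability bounded away from zero.

\section{Tilted processes and flows}

\begin{dfn}
Let $u:\La\to[0,1]$ be nonzero, $P'=Pu^2/P(u^2)$ and $W(X)=\prod_iu(X_i)^2$. The \emph{tilted process} starts from $P'^{\otimes n}$. It proposes the same moves as before, and accepts a move from $X$ to $X'$ with probability $\min\{1,W(X')/W(X)\}$. It is stationary and reversible, and we write $\E'$ for its expectations. The choice $u=1$ gives the original process.
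\end{dfn}

\begin{dfn}
Let $\La_t$ be the subgraph induced on $\{x:I(x)\le t\}$. It has at most $\exp(t)$ vertices. Its connected components are the \emph{valleys} of level $t$. We put
\[
\Psi(n,t)=\sum_{V\text{ valley of level }t}\min\{P(V),1/n\}.
\]
\end{dfn}

We write $\psi(a)=(\sqrt a-1)^2$. The next three statements are proved in the appendix.

\begin{prop}\label{pp:flow}
Assume that $1/2\le u\le1$, and either that $T<\infty$ and $1\le t\le n^{1/3}$, or that $T=\infty$ and $1\le t\le cn$. Let $x\in\La_t$. Let $\nu$ be a probability measure on $\La_t$ and $\varphi$ a function on the edges of $\La_t$ such that, for all $f$,
\begin{equation}\label{eq:flow}
f(x)=\nu(f)+\sum_e\varphi(e)\nabla f(e).
\end{equation}
Then, with $C$ independent of $u$,
\[
\E'\psi\biggl(\frac{\Q_T(x)}{P'(x)}\biggr)\le C\biggl[\sum_y\frac{\nu(y)^2}{nP(y)}+\sum_e\frac{\varphi(e)^2}{T\kappa(e)}+\frac{1+I(x)^2+\nu(I^2)}n\biggr].
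\]
\end{prop}

\begin{prop}\label{pp:entropy}
Let $f:\La\to[0,1]$ satisfy $f(x)=1$ and $nP(f^2)+T\En(f)\le\gamma\le n/16$. Let $u=1-\varepsilon f$, with $0<\varepsilon\le1$. Then $P'(x)\le(1-\varepsilon)P(x)$. Moreover, the relative entropy of the first $T$ states of the tilted process with respect to those of the original process is at most $C\varepsilon^2\gamma$.
\end{prop}

\begin{lemma}\label{lm:conserve}
For $1\le T\le\infty$ and $t\ge C\min\{n,\log(nT)\}$,
\[
\E H^2(\Q_T,P)\ge c/n+c\,\Psi(n,t).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Reduction to a finite network.} By \eqref{eq:reg} we can take $t=C\log(nT)\le n^{1/3}$ such that
\begin{equation}\label{eq:tail}
P(I>t)\le1/(n^2T).
\end{equation}
On functions on $\La_t$, consider the scalar product
\[
\langle f,g\rangle=n\sum_yP(y)f(y)g(y)+T\sum_e\kappa(e)\nabla f(e)\nabla g(e).
\]
For $x\in\La_t$, define the Green function $g_x$ by $\langle g_x,f\rangle=f(x)$, and put $\gamma(x)=1+1/g_x(x)$. The function $f_x=g_x/g_x(x)$ is the unique minimizer of $\langle f,f\rangle$ under the constraint $f(x)=1$, and the minimum is $\gamma(x)-1$. Truncation to $[0,1]$ does not increase $\langle f,f\rangle$, so $0\le f_x\le1$.

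Extend $f_x$ by zero to $\La$. The edges leaving $\La_t$ have total conductance at most $CP(I>t)\le1/T$. Hence
\[
nP(f_x^2)+T\En(f_x)\le\gamma(x),\qquad \gamma(x)\le1+\capa(x)\le2\gamma(x).
\]
The pair $\nu_x=nPg_x$, $\varphi_x=T\kappa\nabla g_x$ satisfies \eqref{eq:flow}, and taking $f=1$ shows that $\nu_x$ is a probability measure. This is the current of Thomson's principle \cite{LP}. For this pair, the first two terms in the bracket of Proposition \ref{pp:flow} add up to $\langle g_x,g_x\rangle=1/(\gamma(x)-1)$.

Put $m(x)=1+I(x)^2+\nu_x(I^2)$. Since $g_x(y)=g_y(x)$, we have $\sum_xP(x)\nu_x(y)=P(y)$ on $\La_t$. Thus $\sum_xP(x)m(x)^2\le C$, and for every set $S$ of sentences
\begin{equation}\label{eq:m}
\sum_{x\in S\cap\La_t}P(x)m(x)\le C\sqrt{P(S)}.
\end{equation}

\emph{Upper bound.} The left side of Proposition \ref{pp:flow} is always at most $2$. So whenever $1/2\le u\le1$,
\begin{equation}\label{eq:tilted}
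\E'\psi\bigl(\Q_T(x)/P'(x)\bigr)\le C_1\bigl(1/\gamma(x)+m(x)/n\bigr).
\end{equation}
Let $r(x)=\E\bigl(\Q_T(x)^{1/2}-P(x)^{1/2}\bigr)^2$. Taking $u=1$ gives
\begin{equation}\label{eq:up}
r(x)\le C_1P(x)\bigl(1/\gamma(x)+m(x)/n\bigr),\qquad x\in\La_t.
\end{equation}
Outside $\La_t$ we use $r(x)\le2P(x)$. Summing, with \eqref{eq:tail} and \eqref{eq:m}, bounds the risk by $C(\Phi+1/n)$. This is at most $C\Phi$, by \eqref{eq:capup}.

\emph{Lower bound.} We claim that
\begin{equation}\label{eq:low}
P(x)/\gamma(x)\le C\,r(x)+16P(x)m(x)/n,\qquad x\in\La_t.
\end{equation}
We may assume that $\gamma=\gamma(x)\le n/(16m(x))$. Let $K=8\sqrt{C_1}$. Put $\varepsilon=K/\sqrt\gamma$ if $\gamma\ge4K^2$, and $\varepsilon=1$ otherwise. Tilt by $u=1-\varepsilon f_x$, and consider the event
\[
\Omega=\bigl\{\Q_T(x)^{1/2}\le(1-\varepsilon/4)P(x)^{1/2}\bigr\}.
\]
Its tilted probability is at least $1/2$. If $\varepsilon=1$, this holds because the tilted process never contains $x$. Otherwise $\varepsilon\le1/2$, and the right side of \eqref{eq:tilted} is at most $2C_1/\gamma=\varepsilon^2/32$. Markov's inequality and Proposition \ref{pp:entropy} then give, with tilted probability at least $1/2$,
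\[
\Q_T(x)^{1/2}\le(1+\varepsilon/4)P'(x)^{1/2}\le(1+\varepsilon/4)(1-\varepsilon/2)P(x)^{1/2}.
\]
The relative entropy of the two processes is therefore at least $-\frac12\log\mathbb P(\Omega)-\log2$. By Proposition \ref{pp:entropy}, it is at most $C\varepsilon^2\gamma\le4CK^2$. Hence $\mathbb P(\Omega)\ge c$, and $r(x)\ge c\,\varepsilon^2P(x)\ge cP(x)/\gamma$. This proves \eqref{eq:low}.

Summing \eqref{eq:low} gives $\Phi\le C\,\E H^2(\Q_T,P)+C/n$. The last term is absorbed by Lemma \ref{lm:conserve}.
\end{proof}

\section{The language model at equilibrium}

The language model of \cite{CM13} corresponds to $T=\infty$. Letting $T\to\infty$ in $\Phi$ would predict a risk of order $1/n$ for every language. This prediction is wrong. The sum $\sum_iI(X_i)$ is conserved and is of order $n$, so no sentence can be rewritten along a path that climbs much higher than $n$. The next theorem shows that this is the only obstruction.

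\begin{thm}\label{th:infinite}
For every regular substitution language,
\[
c\,\Psi(n,Cn)\le\E H^2(\Q_\infty,P)\le C\,\Psi(n,cn).
\]
\end{thm}

\begin{proof}
The lower bound is Lemma \ref{lm:conserve}. Let $V$ be a valley of level $cn$, $x\in V$ and $\nu=P(\,\cdot\mid V)$. Averaging paths from the points of $V$ to $x$ gives a function $\varphi$ satisfying \eqref{eq:flow}. By Proposition \ref{pp:flow}, the sentences of $V$ contribute at most
\[
\frac Cn+\frac Cn\sum_{x\in V}P(x)\bigl(1+I(x)^2\bigr)
\]
to the risk. They also contribute at most $2P(V)$. The sentences outside $\La_{cn}$ contribute at most $C/n$, by \eqref{eq:reg}. We conclude by summing, since $\Psi(n,cn)\ge1/n$.
\end{proof}

\section{Learning the rules}

\begin{thm}\label{th:adapt}
There is an estimator $\widetilde Q_T$ that uses $3n$ independent sentences, runs $\lceil\log n\rceil$ crossing-over processes for $T$ steps each, and is given no information on the rules, with the following property. For every regular substitution language $(\Ru,P)$ and $1\le T\le\exp(n^{1/4})$,
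\[
\E H^2(\widetilde Q_T,P)\le C\,\Phi(n,T).
\]
\end{thm}

\begin{proof}
Let $P^*$ be the empirical measure of the first $n$ sentences. Accept a rule $(v,v')$ if $P^*(avb)P^*(av'b)>0$ for some context $(a,b)$, and if for all pairs of contexts
\[
\bigl|P^*(avb)P^*(a'v'b')-P^*(av'b)P^*(a'vb')\bigr|\le n^{-1/4}.
\]
For each $\ell\le\lceil\log n\rceil$, run the process on the next $n$ sentences, with the accepted rules whose two sides have length at most $\ell$. If there are none, leave the text unchanged. Call the resulting estimate $Q_\ell$.

We use the last $n$ sentences to choose $\ell$, by the hold-out procedure of Birg\'e \cite[Section 9]{Birge}. Given probability measures $Q_\ell$, weights $\omega_\ell\ge1$ with $\sum_\ell\exp(-\omega_\ell)\le1$, and $n$ independent draws from $P$, it selects an index $\hat\ell$ such that $\E H^2(Q_{\hat\ell},P)$ is at most a universal constant times $\min_\ell\{H^2(Q_\ell,P)+\omega_\ell/n\}$. We take $\omega_\ell=\ell$ and $\widetilde Q_T=Q_{\hat\ell}$.

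Let $\ell$ be the largest length occurring in $\Ru$, and let $\Ru_\ell\supset\Ru$ be the set of all valid rules of length at most $\ell$. A rule is valid exactly when its two sides share a context of positive probability and all the above determinants vanish for $P$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_x|P^*(x)-P(x)|\le n^{-1/4}/4$ outside an event of probability at most $2\exp(-\sqrt n/32)$. Any fixed sentence of $\La$ is observed with probability exponentially close to one. As there are finitely many rules of length at most $\ell$, the accepted ones are exactly those of $\Ru_\ell$ with probability at least $1-C/n$.

The language $(\Ru_\ell,P)$ is regular, since its additive functions are additive for $\Ru$. Its capacities are at least those of $(\Ru,P)$. Theorem \ref{th:main} therefore gives $\E H^2(Q_\ell,P)\le C\Phi$, and $\ell/n\le C\Phi$ as well.
\end{proof}

\section{Comparison with other models}

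\subsection{Comparison with maximum likelihood}

Let $1,\chi_1,\dots,\chi_d$ be an orthonormal basis of the additive functions in $L^2(P)$, and put $\lambda_n(x)=\sum_k\chi_k(x)\Pb\chi_k$. The maximum likelihood estimator $P_{\hat\theta}$ has the classical expansion $\sqrt{P_{\hat\theta}}=\sqrt P\,(1+\lambda_n/2)+o_{\mathbb P}(n^{-1/2})$ in $\ell^2(\La)$, see \cite{vdV}. We call an estimator $\Q$ \emph{efficient} if this expansion holds for it in quadratic mean:
\begin{equation}\label{eq:eff}
n\,\E\sum_x\Bigl(\Q(x)^{1/2}-P(x)^{1/2}\bigl(1+\lambda_n(x)/2\bigr)\Bigr)^2\longrightarrow0.
\end{equation}
Efficiency implies that $n\,\E H^2(\Q,P)\to d/4$, and that $nH^2(\Q,P_{\hat\theta})\to0$ in probability.

\begin{thm}\label{th:mle}
Let $T=T(n)\le\exp(n^{1/4})$. Then $\Q_T$ is efficient if and only if $n\,\Phi(n,T)\to1$.
\end{thm}

\begin{proof}
Suppose that $T/n$ is bounded along a subsequence. As $\La$ is infinite, \eqref{eq:capup} gives $n\Phi\to\infty$ along it. By Theorem \ref{th:main}, both properties fail. We may thus assume that $T/n\to\infty$. Call a sequence of nonnegative functions $h_n$ on $\La$ \emph{tight} if $\limsup_n\sum_{x\notin S}h_n(x)\to0$ as the finite set $S$ increases to $\La$.

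Fix $x$, and let $\delta=\Q_T(x)/P(x)-1$. Theorem \ref{th:linear}, applied to $\one_x$, gives $n\E(\delta-\lambda_n(x))^2\to0$. So $n\delta^2$ is uniformly integrable and $\delta\to0$ in probability. Since $|\sqrt{1+\delta}-1-\delta/2|\le\min\{\delta^2,|\delta|\}$, each term of \eqref{eq:eff} tends to zero. Moreover, $nP(x)\E\lambda_n(x)^2=P(x)\sum_k\chi_k(x)^2$ is summable and does not depend on $n$. Hence efficiency is equivalent to the tightness of $n\,r(x)$.

Next, $\capa(x)/n\to1$. Indeed, if $f_n(x)=1$ and $nP(f_n^2)+T\En(f_n)\le n$, then $\En(f_n)\to0$. By connectedness $f_n\to1$ pointwise, so $\liminf P(f_n^2)\ge1$. It follows that $n\Phi\to1$ if and only if $nP(x)/(1+\capa(x))$ is tight.

The two tightness properties are equivalent, by \eqref{eq:tail}, \eqref{eq:m}, \eqref{eq:up} and \eqref{eq:low}.
\end{proof}

Define the \emph{depth} $\Delta(x)$ as the least $t$ for which $x$ and $o$ lie in the same valley. It measures the working space needed to derive $x$, and is an energy barrier of the kind used for simulated annealing \cite{Hajek}.

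\begin{cor}\label{co:depth}
If $P(\Delta)<\infty$, then $\Q_\infty$ is efficient. If $\Delta(x)=O(|x|^k)$ for some $k\ge1$, then $\Q_T$ is efficient for $T=\lceil\exp(B(\log n)^k)\rceil$, provided the constant $B$ is large enough.
\end{cor}

\begin{proof}
For $T=\infty$, Proposition \ref{pp:flow} with $\nu=\delta_o$ gives $n\,r(x)\le CP(x)(1+I(x)^2)$ when $\Delta(x)\le cn$. Since $nP(\Delta>cn)\to0$, the sequence $n\,r(x)$ is tight, and we conclude as in the previous proof.

For finite $T$, the Cauchy--Schwarz inequality along a simple path $\Gamma$ from $o$ to $x$ gives
\begin{equation}\label{eq:path}
\frac1{\capa(x)}\le\frac1{nP(o)}+\sum_{e\in\Gamma}\frac1{T\kappa(e)}.
\end{equation}
If $\Gamma$ lies in $\La_{\Delta(x)}$, the last sum is at most $C\exp(3\Delta(x))/T$, by \eqref{eq:reg}. For $T\ge n^2$ we get $n/\capa(x)\le C$ whenever $\Delta(x)\le(\log T)/6$. The other sentences have total probability $o(1/n)$ if $B$ is large. Hence $n\Phi\to1$ by dominated convergence.
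\end{proof}

\subsection{Comparison with Context Free Grammars}

Suppose that $\La$ is generated by a Context Free Grammar without useless symbols, empty productions or unit productions. The grammar may be ambiguous. Assume that its categories are substitutable: for each non terminal symbol $A$, there are functions $\mu_A>0$ and $\sigma_A\ge0$ such that
\[
P(avb)=\mu_A(v)\,\sigma_A(a,b)
\]
for every yield $v$ of $A$ and all $a,b\in D^*$. This is the property that justifies exchanging constituents with the same label in \cite{CM13}.

Choose a yield $v_A$ that maximizes $\mu_A$. Turn each production $A\to\alpha$ into a rule $(v_A,v)$, where $v$ is obtained from $\alpha$ by replacing each non terminal symbol $A'$ with $v_{A'}$. Discard the pairs whose two sides are equal.

\begin{cor}\label{co:cfg}
Assume that $\La$ is infinite and that $|x|$ has an exponential moment under $P$. These rules define a regular substitution language, and for $n\le T\le\exp(n^{1/4})$,
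\[
c\bigl(1/n+R(T)\bigr)\le\E H^2(\Q_T,P)\le C\bigl(1/n+(\log T)^3R(T)\bigr).
\]
Moreover, $\Q_T$ is efficient for $T=\lceil n^B\rceil$ with $B$ large enough.
\end{cor}

By \eqref{eq:R}, $R(T)$ is the order of the risk of the empirical measure of $T$ independent sentences. Up to the logarithm, each step of the chain is thus worth one new observation, until the parametric rate is reached.

\begin{proof}
Let $o$ be the chosen yield of the start symbol. Take a parse tree of $x$ and, going from the leaves to the root, replace each constituent with label $A$ by $v_A$. This gives a path from $x$ to $o$ with at most $2|x|$ edges. Hence the graph is connected and $\|U(x)\|\le C|x|$, which gives regularity.

Along the path, the probability never decreases and the lengths are at most $C|x|$. So \eqref{eq:path} gives $1/\capa(x)\le C/n+C|x|^3/(TP(x))$. The sentences longer than $C\log T$ have probability at most $1/T$, and the upper bound follows from Theorem \ref{th:main}. The lower bound follows from \eqref{eq:capup}. Finally, $\Delta(x)=I(x)\le C|x|$, so Corollary \ref{co:depth} applies with $k=1$.
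\end{proof}

\section{A small example}

The following rules show that the time needed can be larger than any polynomial, and that infinite time may not be enough. Let $D=\{\mathtt0,\mathtt1,\mathtt b,\mathtt c,\mathtt e,\mathtt h,\mathtt m\}$ and fix an integer $K\ge1$. For $z\in\{\mathtt0,\mathtt1\}$ and $a\in D$, take the rules
\begin{gather*}
(z\mathtt b,\ \mathtt b^K\mathtt cz),\quad(z\mathtt c,\ \mathtt cz),\quad(z\mathtt h,\ \mathtt hz),\quad(\mathtt{mb},\ \mathtt{bm}),\quad(\mathtt{mc},\ \mathtt{cm}),\\
(\mathtt{mh},\ \mathtt e),\quad(\mathtt{be},\ \mathtt e),\quad(\mathtt{ce},\ \mathtt e),\quad(\mathtt ea,\ \mathtt e).
\end{gather*}
The first one imitates the relation of a Baumslag--Solitar group. The set
\[
\La=\{\mathtt b,\mathtt c\}^*\bigl(\mathtt e\,\cup\,\mathtt m\{\mathtt0,\mathtt1,\mathtt b,\mathtt c\}^*\mathtt h\bigr)D^*
\]
is stable under these rules. It is also connected. Move the letters $\mathtt b$ and $\mathtt c$ lying between $\mathtt m$ and $\mathtt h$ to the left of $\mathtt m$, bring $\mathtt h$ next to $\mathtt m$, form $\mathtt e$, and erase everything else. When $K=1$, this uses strings of length at most $|x|+|x|^2$.

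Let $P(x)\propto8^{-|x|}$ on $\La$. If $f$ is additive, the last rule shows that $f(\mathtt ev)-f(\mathtt e)$ is linear in the letter counts of $v$. The increment of $f$ along any rule $(v,v')$ is $f(\mathtt ev')-f(\mathtt ev)$, so $f$ is affine in the letter counts on all of $\La$. The language is therefore regular, with $d=7$, and maximum likelihood converges at the parametric rate.

\begin{prop}
If $K=1$, there are constants $b,B>0$ such that $\E H^2(\Q_T,P)\ge cn^{-5/6}$ when $\log T\le b(\log n)^2$, while $\Q_T$ is efficient for $T=\lceil\exp(B(\log n)^2)\rceil$. If $K=65$, then $\E H^2(\Q_T,P)\ge cn^{-5/6}$ for all $1\le T\le\infty$.
\end{prop}

\begin{proof}
Efficiency follows from Corollary \ref{co:depth}. Let $\ell=\lfloor\log_{64}n\rfloor$, and consider the sentences $\mathtt m\,v\,\mathtt b^\ell\,\mathtt h$ with $v\in\{\mathtt0,\mathtt1\}^\ell$. There are at least $n^{1/6}/2$ of them, each of probability at least $c/n$.

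Follow a path from one of them. Until the rule $(\mathtt{mh},\mathtt e)$ is first used, the digits still spell $v$ and stay to the right of $\mathtt m$, and every $\mathtt b$ stays to the left of $\mathtt h$. Let $k_1,k_2,\dots$ be the numbers of digits to the left of the occurrences of $\mathtt b$. The sum $\sum_iK^{k_i}$ is constant and equal to $\ell K^\ell$. When $K=1$, the number of letters $\mathtt c$ plus $\sum_ik_i$ is constant and equal to $\ell^2$.

When $\mathtt m$ and $\mathtt h$ meet, all the $k_i$ vanish. The sentence then has length at least $\ell^2$ if $K=1$, and at least $65^\ell\gg n$ if $K=65$. In both cases our sentences lie in distinct valleys of level $C\min\{n,\log(nT)\}$, and Lemma \ref{lm:conserve} applies.
\end{proof}

\section{Conclusion}

We have determined the statistical behaviour of estimation by recombination for regular substitution languages:
\begin{itemize}
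\item it is unbiased, and efficient for each fixed expectation after slightly more than $n$ steps;
\item its risk is given by the capacities of the rewriting graph in finite time, and by its valleys at equilibrium;
\item it matches maximum likelihood, without computing a likelihood or a sufficient statistic, exactly under the condition of Theorem \ref{th:mle};
\item not knowing the rules costs at most a constant factor.
\end{itemize}

The analysis has limits. It assumes that the sample comes from a substitution language, and it concerns the reversible process, not the general split and merge kernels of \cite{CM13}. Our constants depend on the language, in particular through the closed paths chosen in Lemma \ref{lm:reservoir} below, and we do not bound them in terms of the size of the rules.

\appendix
\section{Proofs}

We describe a text by its vector of counts $N$, so that a crossing-over adds to $N$ a displacement of the form $\delta_{x'}+\delta_{y'}-\delta_x-\delta_y$.

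\subsection{A finite reservoir of partners}

\begin{lemma}\label{lm:reservoir}
There are a finite set $F\subset\La$ and vectors $w(x)\in\Z^F$, with coordinates summing to zero and $\|w(x)\|\le C(1+I(x))$, such that the following holds. To each edge $e$ from $y$ to $y'$ corresponds a sequence of at most $C$ crossing-overs with total displacement
\[
\delta_{y'}-\delta_y-w(y')+w(y).
\]
The first one rewrites $y$ along $e$, while its partner moves within $F$. The others involve only sentences of $F$. The sequence can be performed on every text that contains $y$ and at least $C$ copies of each sentence of $F$.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lm:energy}. Represent the class of $x$ in $\Z^J/\Lambda$ by a vector $k(x)\in\Z^J$ equal to a linear function of $U(x)$ plus a bounded term. Let $\epsilon_j$ be the $j$th unit vector. For an edge from $y$ to $y'$ with rule $j$, the vector $\lambda=k(y')-k(y)-\epsilon_j$ lies in $\Lambda$ and is bounded. It therefore takes finitely many values. Realize each of them by a closed path at $o$.

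Choose also, for each rule $j$, an edge with that rule, from $o_j$ to $o_j'$. Let $F$ consist of the vertices of these edges and closed paths. Put $b_j=\delta_{o_j'}-\delta_{o_j}$ and $w(x)=\sum_jk_j(x)b_j$. The bound on $w$ follows from \eqref{eq:reg}.

First rewrite $y$ into $y'$ while a copy of $o_j'$ becomes $o_j$. The displacement is $\delta_{y'}-\delta_y-b_j$. Then move a copy of $o$ around the closed path realizing $\lambda$, using $o_i$ or $o_i'$ as the partner for each step with rule $i$. This adds $-\sum_i\lambda_ib_i=b_j-w(y')+w(y)$.
\end{proof}

\subsection{Lifting a flow, proof of Proposition \ref{pp:flow}}

We have $1/4\le P'/P\le4$, and proposals are accepted with probability at least $1/16$. These are the only properties of $u$ that we need.

Let $M$ be the vector of counts of $n-1$ independent draws from $P'$, and let $\pi$ be its law. For every sentence $y$ and every function $h$,
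\begin{equation}\label{eq:palm}
\E'\Bigl[\frac{N(y)}n\,h(N-\delta_y)\Bigr]=P'(y)\,\E'h(M).
\end{equation}
Let $\|\cdot\|_F$ be the maximum norm on the coordinates in $F$. Call $M$ \emph{typical} if $\|M-nP'\|_F\le n^{2/3}$. By Hoeffding's inequality, $\|M-nP'\|_F$ exceeds $n^{2/3}/2$ with probability at most $C\exp(-cn^{1/3})$.

\medskip\noindent\emph{Shifting the reservoir.} Let $\zeta\in\Z^F$ have coordinates summing to zero and $\|\zeta\|\le cn$. For $c$ small and $M$ typical, all the coordinates of $M+\zeta$ in $F$ are of order $n$. The law of $M+\zeta$, restricted to the event that $M$ is typical, has density
\[
\rho_\zeta(M)=\one(M-\zeta\text{ is typical})\,\pi(M-\zeta)/\pi(M)
\]
with respect to $\pi$. Adding $\delta_a-\delta_b$ to $M$ multiplies $\pi(M)$ by $M(b)P'(a)/\bigl((M(a)+1)P'(b)\bigr)$. Decomposing $\zeta$ into such steps gives, for $\|\zeta\|\le\sqrt n$ and on the set where $\rho_\zeta>0$,
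\begin{equation}\label{eq:logrho}
|\log\rho_\zeta(M)|\le C\|\zeta\|\bigl(\|M-nP'\|_F+\sqrt n\bigr)/n.
\end{equation}
In particular, $\rho_\zeta$ is bounded by a constant when $\|\zeta\|=O(n^{1/3})$. Moreover,
\begin{equation}\label{eq:shift}
\E'\psi\bigl(\rho_\zeta(M)\bigr)\le C(1+\|\zeta\|^2)/n.
\end{equation}
For $\|\zeta\|>\sqrt n$, this holds because the left side is at most $2$. Otherwise, the event $\rho_\zeta=0$ has probability at most $C/n$. On its complement we use $\psi(\rho)\le(1+\rho)(\log\rho)^2/4$ and \eqref{eq:logrho}. The second moment of $\|M-nP'\|_F$ is at most $Cn$ under both $\pi$ and $\rho_\zeta\pi$, which gives \eqref{eq:shift}.

\medskip\noindent\emph{From texts to sentences.} For $y\in\La_t$, put $\zeta_y=w(x)-w(y)$, so that $\|\zeta_y\|\le Ct$, and let
\[
A_y(N)=\frac{N(y)}{nP'(y)}\,\rho_{\zeta_y}(N-\delta_y),\qquad B=\sum_y\nu(y)A_y.
\]
Given a square integrable function $G$ of the counts, define $f_G(y)=\E'A_yG$. By \eqref{eq:palm},
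\begin{equation}\label{eq:fG}
f_G(y)=\E'\bigl[G(M+\zeta_y+\delta_y)\,;\ M\text{ is typical}\bigr].
\end{equation}
Let $e$ be an edge of $\La_t$ from $y$ to $y'$. For typical $M$, Lemma \ref{lm:reservoir} joins $M+\zeta_y+\delta_y$ to $M+\zeta_{y'}+\delta_{y'}$ in at most $C$ crossing-overs. The texts on this path have the form $M+\zeta+\delta_z$, where $\zeta$ does not depend on $M$ and $\|\zeta\|\le Ct$. Here $z=y$ before the first step and $z=y'$ after it.

Assume that $T<\infty$ and $t\le n^{1/3}$. Let $\Di'$ be the Dirichlet form of the tilted process. We claim that
\begin{equation}\label{eq:compare}
\sum_{e\text{ in }\La_t}\kappa(e)\nabla f_G(e)^2\le C\,\Di'(G).
\end{equation}
By \eqref{eq:fG} and the Cauchy--Schwarz inequality, it is enough to treat each step of the path separately. Let $\xi$ be the displacement of a step, let $G_\xi(N)=G(N+\xi)-G(N)$, and let $\Omega$ be the event that $N\ge cn$ on $F$. Since $\rho_\zeta$ is bounded, \eqref{eq:palm} shows that this step contributes at most
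\[
\frac{C\kappa(e)}{P(z)}\,\E'\Bigl[\frac{N(z)}n\,G_\xi(N)^2\,;\ \Omega\Bigr]
\]
to the term of index $e$ in \eqref{eq:compare}.

Consider first the initial step of the path of $e=(y,j,p)$. Its weight $\kappa(e)N(y)/(nP(y))$ equals $N(y)/(np(p+1))$. On $\Omega$, this is at most $C$ times the probability that the process rewrites a copy of $y$ along $e$ with the prescribed partner. Distinct edges correspond to disjoint sets of draws. So the initial steps contribute at most $C\Di'(G)$ in total.

The other steps have displacements in a fixed finite list, and on $\Omega$ the process performs each of them with probability at least $c$. The edges ending at $y'$ have total conductance at most $CP(y')$, and $\sum_{y'}N(y')/n=1$. So these steps also contribute at most $C\Di'(G)$. This proves \eqref{eq:compare}.

By \eqref{eq:flow}, $\E'(A_x-B)G=\sum_e\varphi(e)\nabla f_G(e)$. Combining the Cauchy--Schwarz inequality, \eqref{eq:compare} and Lemma \ref{lm:KV} for the tilted process, we obtain
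\begin{equation}\label{eq:AB}
\E'\bigl(\overline{A_x}-\overline B\bigr)^2\le C\sum_e\frac{\varphi(e)^2}{T\kappa(e)}.
\end{equation}

If $T=\infty$ and $t\le cn$, the same paths are still feasible. For bounded $G$ constant on communicating classes, \eqref{eq:fG} then gives $\nabla f_G=0$ on $\La_t$. So $A_x$ and $B$ have the same conditional expectation given the class, and \eqref{eq:AB} holds with both sides equal to zero.

\medskip\noindent\emph{End of the proof.} Let $B_0=\sum_y\nu(y)N(y)/(nP'(y))$. This is an empirical mean with expectation $1$, so
\[
\E'\psi(B_0)\le\E'(B_0-1)^2\le4\sum_y\frac{\nu(y)^2}{nP(y)}.
\]
The triangle inequality in $\ell^2(\nu)$, followed by \eqref{eq:palm} and \eqref{eq:shift}, gives
\[
\E'\bigl(\sqrt B-\sqrt{B_0}\bigr)^2\le\sum_y\nu(y)\,\E'\psi\bigl(\rho_{\zeta_y}(M)\bigr)\le\frac Cn\bigl(1+I(x)^2+\nu(I^2)\bigr).
\]
By convexity and stationarity, $\E'\psi(\overline B)\le\E'\psi(B)$, which is at most twice the sum of these two bounds.

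For $a,b\ge0$ we have $\psi(a)\le8\psi(b)+8(a-b)^2$. For $b\ge1/4$ this follows from $|\sqrt a-\sqrt b|\le2|a-b|$. For $b<1/4$ it follows from $\psi(b)\ge1/4$ and $\psi(a)\le(a-1)^2$. Together with \eqref{eq:AB}, it shows that $\E'\psi(\overline{A_x})$ satisfies the announced bound.

Finally, $\zeta_x=0$. So $\Q_T(x)/P'(x)-\overline{A_x}$ is nonnegative, and its mean is the probability that $M$ is not typical, which is at most $C/n$. The inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ ends the proof. \qed

\subsection{The cost of tilting, proof of Proposition \ref{pp:entropy}}

Let $Z=P(u^2)$. As $P(f)\le\sqrt{\gamma/n}\le1/4$, we have $Z\ge1-\varepsilon/2\ge1/2$. Hence $P'(x)/P(x)=(1-\varepsilon)^2/Z\le1-\varepsilon$.

We use the chain rule, and bound each relative entropy by the corresponding $\chi^2$ divergence. The initial state contributes at most
\[
n\operatorname{Var}_P(u^2)/Z^2\le16\,\varepsilon^2nP(f^2).
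\]
Let $q$ be the original kernel and $\alpha=\min\{1,W(X')/W(X)\}$. Since $q(X,X)\ge1/2$, one step from $X$ contributes at most
\[
\sum_{X'}q(X,X')(1-\alpha)^2+2\Bigl(\sum_{X'}q(X,X')(1-\alpha)\Bigr)^2\le3\sum_{X'}q(X,X')(1-\alpha)^2.
\]
We average this over $X$, whose law is $Z^{-n}WP^{\otimes n}$, using
\[
W(X)(1-\alpha)^2\le4\bigl(\sqrt{W(X)}-\sqrt{W(X')}\bigr)^2.
\]
The $n-2$ sentences that do not move give a factor $Z^{n-2}$. If the other two go from $(y,z)$ to $(y',z')$ along the edges $e$ and $e'$, then
\[
\bigl(u(y)u(z)-u(y')u(z')\bigr)^2\le2\varepsilon^2\bigl(\nabla f(e)^2+\nabla f(e')^2\bigr).
\]
Under $P^{\otimes n}$, a step uses a given edge $e$ with probability at most $C\kappa(e)$. Each step thus contributes at most $C\varepsilon^2\En(f)$ on average, and the total is at most $C\varepsilon^2\gamma$. \qed

\subsection{Conserved quantities, proof of Lemma \ref{lm:conserve}}

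Conservation of $I$ and the Cauchy--Schwarz inequality give
\[
(\Pb I-PI)^2=(\Q_TI-PI)^2\le2H^2(\Q_T,P)\bigl(\Q_T(I^2)+P(I^2)\bigr).
\]
Since $\E\,\Q_T=P$, it follows that $(\E|\Pb I-PI|)^2\le4P(I^2)\,\E H^2(\Q_T,P)$. As $\La$ is infinite, $I$ is not constant, and the left side is at least $c/n$ by the central limit theorem. This proves the bound $c/n$.

Next, with probability at least $1-n^{-2}$, no sentence with $I>t$ appears during the run. If $t\ge C\log(nT)$, this follows from stationarity, \eqref{eq:reg} and a union bound. If $t\ge Cn$, it follows from a Chernoff bound on the conserved sum $\sum_iI(X_i)$, whose terms are nonnegative. On this event no sentence changes valley, so
\[
H^2(\Q_T,P)\ge\sum_V\bigl(\Pb(V)^{1/2}-P(V)^{1/2}\bigr)^2.
\]
The right side is always at most $2$. Its expectation is therefore at most $\E H^2(\Q_T,P)+2n^{-2}$.

Let $p=P(V)\le1/2$. If $np\le1$, then $\Pb(V)=0$ with probability at least $1/4$, so the term of index $V$ has mean at least $p/4$. If $np>1$, the second and fourth moments of the binomial law give $\E|\Pb(V)-p|\ge c\sqrt{p/n}$. By the Cauchy--Schwarz inequality, the term then has mean at least $(\E|\Pb(V)-p|)^2/(4p)\ge c/n$.

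At most one valley has $p>1/2$. Hence $\Psi(n,t)\le C\,\E H^2(\Q_T,P)+C/n$, and the first part of the proof absorbs the last term. \qed

\end{document}
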